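# THE EXACT REGRET FLOOR OF CONTEXT-ROBUST RLHF WITH UNIDENTIFIED REWARD BASELINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Context-robust alignment maximizes a language model's worst-case reward over a set of context distributions, minus a KL penalty averaged over the training contexts. The reward is learned by comparing responses to the same context, which determines it only up to a context-dependent baseline. We determine the cost of this ambiguity for finite context and response spaces and rewards that vary by at most one within each context. When baselines are bounded but otherwise unrestricted, the minimax regret over convex policy classes, with unlimited comparisons, equals a capacity of the uncertainty set. This holds for every compact uncertainty set and every KL coefficient $\beta>0$, and the capacity is positive once the set has two elements. For a KL ball of radius $\delta$ and the same baselines, non-robust RLHF is within a factor $3$ and an additive $3\delta$ of the best learner on every instance. Zero regret is attainable only when non-robust RLHF already attains it. For linear rewards and Lipschitz policy classes, we give a reweighting algorithm that, with an exact RLHF oracle, approaches the worst-case small-$\beta$ floor at rate $n^{-1/2}$. Finally, for convex classes, $k$ hidden baseline directions, $M$ comparisons across contexts and $\delta,\beta\in(0,1]$, the minimax regret is $\Theta(\min\{\sqrt\delta,\ \delta/\beta,\ \sqrt{\delta k/M}\})$.

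## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) adapts a large language model (LLM) in three steps.

*1st Step: Reference Model.* Supervised training produces a policy $\pi_0$.

*2nd Step: Reward Modeling.* A context $s\sim P$ and two responses $a,a'\sim\pi_0(\cdot\mid s)$ are shown to a labeler. Under the Bradley–Terry (BT) model, the labeler prefers $a$ with probability

$$\sigma\big(r(s,a)-r(s,a')\big). \tag{1}$$

*3rd Step: Fine-Tuning.* The policy is trained to maximize the learned reward minus a KL penalty.

Deployment contexts need not follow $P$. Distributionally robust (DR) alignment therefore replaces the average in the third step by a worst case over an uncertainty set (Mandal et al., 2025; Anonymous, 2026). Anonymous (2026) proposes the algorithm CoRAL for a KL ball and reports regret $O(n^{-1/2})$ for frozen-backbone LLMs. This is the rate known for DR policy learning from observed rewards (Kallus et al., 2022; Si et al., 2023).

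There is an obstacle. Adding a *baseline* $b(s)$ to the reward leaves (1) unchanged. It also leaves the non-robust optimum unchanged, which is why it is usually ignored. But the baseline decides which contexts are served worst, so it changes the robust optimum. Three questions follow. First, how much regret is unavoidable? Second, can a robust method do better than ordinary RLHF? Third, how much additional feedback removes the obstacle?

**Our contributions.** We answer these questions for the objective of Anonymous (2026), on finite spaces and with within-context reward spread at most one.

- With unrestricted bounded baselines, the minimax regret over convex policy classes is exactly a capacity of the uncertainty set, for every compact set and every $\beta>0$ (Theorem 1).
- With the same baselines and a KL ball, the robust optimum is learnable on an instance if and only if ordinary RLHF is already optimal for every baseline. A quantitative form holds for every compact policy class (Theorem 2).
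- One unidentified direction of unbounded size already creates an obstruction. Below an explicit radius, a learner's worst-case robust regret is at least its nominal regret minus $8\delta$ (Theorem 3).
- For linear rewards and Lipschitz policy classes, an explicit oracle-based algorithm attains the best constant that holds uniformly over instances and $\beta$. It never weights a context by more than $e$ (Theorem 4).
- For convex classes, linear baselines and $\delta,\beta\in(0,1]$, we find the minimax regret with $M$ cross-context comparisons up to universal constants (Theorem 5).

In particular, the reported $O(n^{-1/2})$ rate cannot hold for the frozen-backbone class without a further identification assumption (Corollary 1).

### 1.1 Related works

The closest work is Anonymous (2026), whose objective we adopt. Mandal et al. (2025) and Xu et al. (2025) analyze other DR objectives for a fixed reward estimate or preference loss. We measure regret under the true reward.

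**Unidentified baselines.** The invariance of (1) is well known (Rafailov et al., 2023). It has been noted to affect reward ensembles (Eisenstein et al., 2024) and selection across prompts (Modrzejewski & Radzikowski, 2026). Wang et al. (2024) center rewards before applying a concave transformation, and Sun et al. (2024) advocate cross-prompt comparisons. We are not aware of an earlier minimax analysis of this ambiguity in DR alignment.

**Minimax regret.** Savage's (1951) criterion is invariant under state-dependent shifts of utility, while the maximin criterion is not (Milnor, 1954). Our Lemma 1 is an elementary identity in that tradition. Agarwal & Zhang (2022) propose minimax regret for distribution shift and bound its estimation error. Wang et al. (2026) apply it to reward perturbations in RLHF. We determine how large the population minimax value itself can be.

**Borrowed ideas.** Theorem 1 is modeled on the redundancy–capacity theorem (Davisson & Leon-Garcia, 1980), with an information cost as in Sims (2003). The proof of Theorem 2 extends the midpoint argument of Kasperski & Zieliński (2006) to the asymmetric KL ball. Our algorithm combines exponential tilting (Li et al., 2021) with the method of Frank & Wolfe (1956).

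## 2 DISTRIBUTIONALLY ROBUST ALIGNMENT

The context space $\mathcal S$ and the space $\mathcal A$ of complete responses are finite but arbitrarily large. Both $P$ and $\pi_0$ have full support. The policy class $\Pi$ is compact. We say explicitly when it must also be convex, as is the class of all policies.

**Assumption 1.** *The reward has spread at most one: $|r(s,a)-r(s,a')|\le1$ for all $s,a,a'$.*

**Example 1** (Frozen backbone). Let $r(s,a)=w_a^\top H(s)$, where $H(s)$ is a hidden state and the $w_a$ are the rows of a linear head. This is the reward model of Anonymous (2026) with the features of its Example 2. Adding a vector $c$ to every row adds the baseline $c^\top H(s)$. If the hidden states are linearly independent, every baseline arises in this way.

These directions lie in the kernel of the comparison covariance $\Sigma_{\mathcal D}$. Theorem 1 of Anonymous (2026) contains a term of order $\|(\Sigma_{\mathcal D}+\rho I)^{-1/2}\|\,n^{-1/2}$ with $\rho=O(1/n)$. Here the norm equals $\rho^{-1/2}$, so that term does not tend to zero. Centering the reward head would remove these directions, but comparisons cannot test whether the true head is centered.

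### 2.1 Robust alignment with unidentified baselines

Let $\mathcal U$ be a compact set of context distributions containing $P$. The main case is the KL ball $\mathcal U_\delta=\{Q:D_{\rm KL}(Q\|P)\le\delta\}$, with $\delta>0$. For $\beta\ge0$, define

$$X_\pi(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}r(s,a),\qquad K(\pi)=\mathbb E_P\,D_{\rm KL}\big(\pi(\cdot\mid s)\|\pi_0(\cdot\mid s)\big),$$

$$J_Q(\pi)=\mathbb E_QX_\pi-\beta K(\pi),\qquad J_Q^*=\max_{\pi\in\Pi}J_Q(\pi).$$

Write $\pi_Q$ for any maximizer, so that $\pi_P$ is ordinary RLHF. The robust value and regret are

$$\mathcal V(\pi;r)=\min_{Q\in\mathcal U}J_Q(\pi),\qquad \mathrm{Regret}(\pi;r)=\max_{\pi'\in\Pi}\mathcal V(\pi';r)-\mathcal V(\pi;r).$$

**Definition 1** (Comparison learner). *A comparison learner knows $P,\pi_0,\Pi,\mathcal U,\beta$ and all differences $r(s,a)-r(s,a')$. It outputs a possibly random $\hat\pi\in\Pi$. With $[r]=\{r+b: b\in\mathbb R^{\mathcal S},\ |r+b|\le1\}$, its risk is*

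$$\mathrm{Risk}(\hat\pi)=\sup_{r'\in[r]}\mathbb E\,\mathrm{Regret}(\hat\pi;r').$$

Such a learner can simulate any number of adaptively chosen comparisons (1). Our lower bounds therefore hold at every sample size.

**Lemma 1** (Baseline duality). *Under Assumption 1, every policy $\pi$ satisfies*

$$\mathrm{Risk}(\pi)=\sup_{b\in\mathbb R^{\mathcal S}}\mathrm{Regret}(\pi;r+b)=\max_{Q\in\mathcal U}\{J_Q^*-J_Q(\pi)\}.$$

The right side is the loss from not knowing the deployment distribution in advance. It does not depend on the baseline, so it is meaningful even if absolute rewards are not. Define the *floor* of an instance by

$$\Gamma=\sup_\nu\big\{\mathbb E_{Q\sim\nu}J^*_Q-J^*_{\bar Q}\big\},\qquad\bar Q=\mathbb E_\nu Q,$$

where $\nu$ ranges over finitely supported priors on $\mathcal U$.

**Lemma 2.** *Under Assumption 1, every comparison learner has risk at least $\Gamma$. If $\Pi$ is convex, some comparison learner has risk exactly $\Gamma$.*

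### 2.2 The regret floor

Write $\mathrm{kl}$ for the binary KL divergence and $\mathrm{TV}$ for total variation distance. The function

$$\tau(\delta)=\sup\{q-p:\mathrm{kl}(q\|p)\le\delta\}\le\sqrt{\delta/2}$$

is the sharp form of Pinsker's bound on TV (Fedotov et al., 2003).

**Definition 2** (Capacity). *Let $(Q,x)$ range over finitely supported random elements of $\mathcal U\times[0,1]^{\mathcal S}$, and put $\bar x=\mathbb Ex$. Define*

$$\mathrm{Cap}_\beta(\mathcal U)=\sup_{(Q,x)}\sum_{s}\Big\{\mathrm{Cov}\big(Q(s),x(s)\big)-\beta P(s)\,\mathbb E\,\mathrm{kl}\big(x(s)\|\bar x(s)\big)\Big\}. \tag{2}$$

**Theorem 1** (Exact minimax regret). *Fix $\mathcal S,P,\mathcal U$ and $\beta>0$. Over all $\mathcal A$ and $\pi_0$, all rewards satisfying Assumption 1, and all convex compact $\Pi$,*

$$\sup_{\text{instances}}\ \inf_{\text{comparison learners}}\mathrm{Risk}(\hat\pi)=\mathrm{Cap}_\beta(\mathcal U).$$

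*The supremum is unchanged if there are only two responses and $\Pi$ contains all policies. Moreover:*

*(i) $\mathrm{Cap}_\beta(\mathcal U)>0$ whenever $\mathcal U$ has at least two elements.*

*(ii) $\mathrm{Cap}_0(\mathcal U)=\sup_\nu\mathbb E_\nu\mathrm{TV}(Q,\bar Q)$, and $\mathrm{Cap}_0-\beta\log2\le\mathrm{Cap}_\beta\le\mathrm{Cap}_0$.*

*(iii) $\mathrm{Cap}_0(\mathcal U_\delta)\le\tau(\delta)$. If $P$ is uniform on $N$ contexts, then $\mathrm{Cap}_0(\mathcal U_\delta)\ge\tau(\delta)-1/N$.*

Thus unrestricted fine-tuning does not remove the floor. The next result holds on each instance separately.

**Theorem 2** (Learnable only when unnecessary). *Let $\mathcal U=\mathcal U_\delta$ and let Assumption 1 hold. For every compact $\Pi$, every $\beta\ge0$ and every $t\ge2$,*

$$\mathrm{Risk}(\pi_P)\le(1+t)\Gamma+\frac{2\delta}{\log t}.$$

*In particular, $\mathrm{Risk}(\pi_P)\le3\,\mathrm{Risk}(\hat\pi)+3\delta$ for every comparison learner. Arbitrarily small risk is attainable if and only if $\pi_P$ is robustly optimal for every baseline.*

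Section 4 shows that the logarithm is necessary. The baselines so far were arbitrary functions of the context. The following result needs only one hidden direction, which Example 1 supplies whenever $H$ is nonconstant.

**Theorem 3** (One hidden direction). *Let $\mathcal U=\mathcal U_\delta$, let Assumption 1 hold, and let $|r|\le1$. Suppose $g:\mathcal S\to\mathbb R$ attains its maximum and its minimum on sets of $P$-probability less than $e^{-\delta}$ each. Let $Q_+$ and $Q_-$ maximize and minimize $\mathbb E_Qg$ over $\mathcal U_\delta$. Then every comparison learner satisfies*

$$\sup_{t\in\mathbb R}\mathbb E\,\mathrm{Regret}(\hat\pi;r+tg)\ \ge\ \max_\pm\mathbb E\big[J^*_{Q_\pm}-J_{Q_\pm}(\hat\pi)\big]\ \ge\ \mathbb E\big[J_P^*-J_P(\hat\pi)\big]-8\delta.$$

*If $\beta>0$, $\Pi$ contains all policies, and each $r(s,\cdot)$ is nonconstant, the middle term is at least a positive constant independent of the learner.*

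A robust optimum may give up nominal value of order $\sqrt\delta$. By Theorem 3, any such sacrifice reappears as robust regret under an indistinguishable reward, up to the smaller term $8\delta$. The proofs for this section are in Appendix C.

## 3 ROBUST ALIGNMENT ALGORITHMS

Throughout this section, $\mathcal U=\mathcal U_\delta$. We first attain the constant $\tau(\delta)$ from finite data, and then remove the floor with additional feedback.

### 3.1 Reward model estimation via MLE

**Assumption 2.** *The reward is $r=\langle\phi^*,\psi\rangle$ for known features $\psi(s,a)\in\mathbb R^d$. The class $\Pi=\{\pi_\theta:\theta\in\mathbb R^d,\|\theta\|\le B\}$ contains $\pi_0$. Each map $\theta\mapsto\log\pi_\theta(a\mid s)$ is $L$-Lipschitz.*

Last-layer autoregressive policies with length $T$ and token features of norm at most $U$ satisfy the Lipschitz condition with $L=2UT$.

Given $n$ comparisons, let $\hat r$ be any maximum likelihood estimator (MLE) among linear rewards of spread at most one. Put

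$$\Delta\psi=\psi(s,a)-\psi(s,a'),\qquad\Sigma=\mathbb E_{P,\pi_0,\pi_0}[\Delta\psi\Delta\psi^\top],\qquad C=\max_{s,a,a'}\Delta\psi^\top\Sigma^+\Delta\psi.$$

By full support, every $\Delta\psi$ lies in the range of $\Sigma$. The coefficient $C$ measures within-context coverage and allows $\Sigma$ to be singular.

### 3.2 Anchored alignment

For $\lambda>0$, define

$$p_\lambda=\lambda-\frac1{e^{1/\lambda}-1},\qquad q_\lambda=\sigma\Big(\operatorname{logit}p_\lambda+\frac1\lambda\Big),\qquad w(x)=e^{(p_\lambda-x)/\lambda}.$$

**Lemma 3** (Optimal weights). *For each $\delta>0$ there is a $\lambda>0$ with $\mathrm{kl}(q_\lambda\|p_\lambda)=\delta$. For this $\lambda$, we have $\tau(\delta)=q_\lambda-p_\lambda$ and $0<w\le e$ on $[0,1]$. For all $Q\in\mathcal U_\delta$ and $x,x':\mathcal S\to[0,1]$,*

$$\mathbb E_Q[x'-x]\le\mathbb E_P[w(x)(x'-x)]+\tau(\delta). \tag{3}$$

We anchor each context at its worst response:

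$$\hat x_\pi(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\hat r(s,a)-\min_a\hat r(s,a)\in[0,1].$$

For a distribution $\mu$ on $\Pi$, put $\hat x_\mu=\mathbb E_\mu\hat x_\pi$ and $K(\mu)=\mathbb E_\mu K(\pi)$. Define the gap

$$G(\mu,\pi)=\mathbb E_P\big[w(\hat x_\mu)(\hat x_\pi-\hat x_\mu)\big]-\beta\big(K(\pi)-K(\mu)\big).$$

Let $G^n$ be its empirical version on $n$ further independent, unlabeled contexts. Maximizing $G^n(\mu,\cdot)$ is ordinary RLHF with a fixed reward weight at each context.

**Algorithm 1** AnchoRAL

1. **Input:** data, radius $\delta$, tolerance $\eta>0$.
2. Compute $\hat r$. Take $\lambda$ from Lemma 3, set $\gamma=\min\{1,\lambda\eta/e\}$, and let $\mu$ be the point mass at $\pi_0$.
3. Compute $\pi\in\arg\max_{\pi'\in\Pi}G^n(\mu,\pi')$.
4. **If** $G^n(\mu,\pi)>\eta$, scale $\mu$ by $1-\gamma$, add mass $\gamma$ at $\pi$, and return to Line 3.
5. **Output:** the mixture $\hat\pi=\mathbb E_{\pi\sim\mu}\pi$.

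**Remark 1.** CoRAL also uses exponential weights. Here the rewards are anchored, and the temperature and normalizing constant depend only on $\delta$. We assume that Line 3 is solved exactly and that the per-context expectations and minima are available.

### 3.3 Theoretical results

**Theorem 4** (Regret of AnchoRAL). *Under Assumptions 1 and 2, Algorithm 1 executes Line 3 at most $1+2e/(\gamma\eta)$ times. For a universal constant $c$,*

$$\mathbb E\sup_b\mathrm{Regret}(\hat\pi;r+b)\le\tau(\delta)+\eta+c\sqrt{\frac{Cd}n}+c\Big(1+\frac1\lambda+\beta LB\Big)\sqrt{\frac{d\log(2+LB)}n}.$$

*No learner from within-context comparisons, even one with arbitrary output policies, has a limiting guarantee below $\tau(\delta)$ uniformly over these instances and $\beta>0$.*

A *cross-context comparison* presents $(s,a)$ and $(s',a')$. It selects the first with probability $\sigma(r(s,a)-r(s',a'))$. To isolate the cost of this feedback, suppose within-context differences are already known:

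$$r(s,a)=r_0(s,a)+\langle u,g(s)\rangle,\qquad|r_0|,|r|\le1. \tag{4}$$

Here $r_0$ and $g:\mathcal S\to\mathbb R^k$ are known, and $u$ is unknown.

**Theorem 5** (Cross-context comparisons). *Let $\delta,\beta\in(0,1]$, $k\ge1$ and $M\ge0$. Consider all instances with convex compact $\Pi$ that satisfy Assumption 1 and (4). Allow the learner at most $M$ adaptively chosen cross-context comparisons in expectation. Up to universal constants, the minimax expected regret is*

$$\min\Big\{\sqrt\delta,\ \frac\delta\beta,\ \sqrt{\frac{\delta k}M}\Big\}.$$

*Ordinary RLHF attains the minimum of the first two terms with no such comparisons.*

Reaching a regret $\varepsilon$ well below the floor thus takes $\Theta(\delta k/\varepsilon^2)$ cross-context comparisons.

**Corollary 1.** *Let $\delta,\beta\in(0,1]$. There is a frozen-backbone model with two contexts, two tokens, unit-norm features and head norm bound $2/\beta$ that has the following property. Every learner from within-context comparisons has worst-case expected regret at least $\frac1{64}\min\{\sqrt\delta,\delta/\beta\}$, at every sample size.*

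The proofs for this section are in Appendix D.

## 4 WORKED EXAMPLES

**Centering at the reference policy.** A natural repair is to subtract $X_{\pi_0}$ from the reward and then maximize the robust value. This can be worse than ignoring robustness.

Take $\beta=0$, $\delta<\log2$ and two equally likely contexts. Then $\mathcal U_\delta$ gives the first context any probability in $[\frac12-h,\frac12+h]$, where $\mathrm{kl}(\frac12+h\|\frac12)=\delta$. Let the reward of response 1 minus that of response 0 be $Z=(1,-v)$ at the two contexts. Let $\Pi$ consist of the policies that play response 1 with a common probability $x$, and let $\pi_0$ have $x=\epsilon$.

Choose $v$ slightly above $v_0=(1-2h)/(1+2h)$. Then $\mathbb E_QZ$ takes both signs on $\mathcal U_\delta$, so the centered objective $\min_Q(x-\epsilon)\mathbb E_QZ$ selects $x=\epsilon$. By Lemma 1, its risk tends to $4h/(1+2h)$ as $v\downarrow v_0$ and $\epsilon\downarrow0$. Ordinary RLHF selects $x=1$, and its risk tends to zero. If instead $v\uparrow1$, the risk of ordinary RLHF tends to $2h$. It never exceeds $2\tau(\delta)$, by (8) below.

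As $\delta\to0$, both $h$ and $\tau(\delta)$ are asymptotic to $\sqrt{\delta/2}$. This gives the following comparison with unlimited data.

| Method | Worst-case risk over instances and $\beta$, as $\delta\to0$ |
|---|---|
| AnchoRAL | $(1+o(1))\sqrt{\delta/2}$, which is optimal |
| Ordinary RLHF | $(2+o(1))\sqrt{\delta/2}$ |
| Reference-centered DR alignment | at least $(4-o(1))\sqrt{\delta/2}$ |

**The logarithm in Theorem 2.** Take $\beta=1$, all policies, and $\pi_0$ uniform on two responses. One context has probability $p$ and rewards $0$ and $1$. The other has constant reward. Acting greedily on the first and following $\pi_0$ on the second shows that $\Gamma\le p\log2$. For small $p$, the ball allows the first context to have probability $\delta/\log(1/p)$. Hence

$$\mathrm{Risk}(\pi_P)\ge\frac{\sigma(-1)\,\delta}{\log(1/p)}-p\log2.$$

## A NOTATIONS

The sigmoid is $\sigma$, its inverse is $\operatorname{logit}$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. The symbol $\lesssim$ hides universal constants. For a context distribution $Q$ we write $q=Q/P$. With $f(q)=q\log q-q+1\ge0$, we have $D_{\rm KL}(Q\|P)=\mathbb E_Pf(q)$. Fenchel's inequality gives

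$$qy\le f(q)+e^y-1\qquad(q\ge0,\ y\in\mathbb R). \tag{5}$$

Assumption 1 implies $|X_\pi-X_{\pi'}|\le1$. Consequently, $Q\mapsto J_Q(\pi)-J_Q(\pi')$ is affine, independent of the baseline, and $2$-Lipschitz in TV.

## B CONCLUSION

Comparisons within a context do not reveal which contexts need protection. We have computed the resulting regret floor, shown that ordinary RLHF is close to it on each instance for KL balls, and found the cost of removing it.

The results concern context shift with the KL penalty averaged under $P$. If the penalty is also reweighted and all policies are allowed, the usual Gibbs policy is optimal under every shift. Objectives defined through advantages or win rates are identifiable, but their optimizers remain subject to Lemmas 1 and 2. We do not treat preference shift or the convergence of PPO in Line 3.

## C DEFERRED PROOFS ON THE REGRET FLOOR

### C.1 Proofs of Lemmas 1 and 2

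Fix $b$, and let $Q$ attain the minimum in $\mathcal V(\pi;r+b)$. Bounding the robust value of every competitor by its value at this $Q$ gives $\mathrm{Regret}(\pi;r+b)\le J_Q^*-J_Q(\pi)$.

Conversely, fix $Q\in\mathcal U$ and put $r_Q=r-X_{\pi_Q}$. Assumption 1 gives $r_Q\in[r]$. Under $r_Q$, the policy $\pi_Q$ has expected reward zero at every context. Thus $\mathcal V(\pi_Q;r_Q)=-\beta K(\pi_Q)$, whereas $\mathcal V(\pi;r_Q)\le\mathbb E_Q[X_\pi-X_{\pi_Q}]-\beta K(\pi)$. Subtracting,

$$\mathrm{Regret}(\pi;r_Q)\ge J_Q(\pi_Q)-J_Q(\pi). \tag{6}$$

This proves Lemma 1. Note that (6) remains valid if $\pi_Q$ is replaced throughout by any member of $\Pi$.

A comparison learner has the same output law under every $r_Q$. Averaging (6) over a prior $\nu$ gives

$$\mathrm{Risk}(\hat\pi)\ge\mathbb E_\nu J_Q^*-\mathbb EJ_{\bar Q}(\hat\pi)\ge\mathbb E_\nu J_Q^*-J^*_{\bar Q}.$$

So the risk is at least $\Gamma$.

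The payoff $J_Q^*-J_Q(\pi)$ is continuous on the compact set $\mathcal U\times\Pi$. By the minimax theorem for mixed strategies and the weak density of finitely supported priors, this game has value $\Gamma$. Hence there is a distribution $\mu$ on $\Pi$ with

$$J_Q^*-\mathbb E_\mu J_Q(\pi)\le\Gamma\qquad\text{for all }Q\in\mathcal U. \tag{7}$$

The game depends only on reward differences, so a comparison learner can compute $\mu$. If $\Pi$ is convex, then $\mathbb E_\mu\pi\in\Pi$. By concavity of $J_Q$ and Lemma 1, this policy has risk at most $\Gamma$. ∎

### C.2 Proof of Theorem 1

By Lemma 2, it suffices to show that $\sup\Gamma=\mathrm{Cap}_\beta(\mathcal U)$. Let $(Q,\pi)$ be a finitely supported random pair with means $\bar Q,\bar\pi$. At each context,

$$\mathbb ED_{\rm KL}(\pi\|\pi_0)-D_{\rm KL}(\bar\pi\|\pi_0)=\mathbb ED_{\rm KL}(\pi\|\bar\pi).$$

Therefore

$$\mathbb EJ_Q(\pi)-J_{\bar Q}(\bar\pi)=\sum_s\Big\{\mathrm{Cov}\big(Q(s),X_\pi(s)\big)-\beta P(s)\,\mathbb ED_{\rm KL}\big(\pi(\cdot\mid s)\|\bar\pi(\cdot\mid s)\big)\Big\}. \tag{$*$}$$

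*Upper bound.* Given a prior, take $\pi=\pi_Q$. Convexity gives $\bar\pi\in\Pi$, so $\mathbb EJ_Q^*-J_{\bar Q}^*$ is at most $(*)$. Put $x(s)=X_\pi(s)-\min_ar(s,a)$. Map each response $a$ to a Bernoulli variable with mean $r(s,a)-\min_{a'}r(s,a')\in[0,1]$. By data processing, the divergence in $(*)$ is at least $\mathrm{kl}(x(s)\|\bar x(s))$. Hence $(*)$ is at most $\mathrm{Cap}_\beta(\mathcal U)$.

*Lower bound.* Take any $(Q,x)$ in Definition 2. If $\bar x(s)\in\{0,1\}$, then $x(s)$ is constant, and replacing it by $1/2$ does not change the sum in (2). So assume $0<\bar x<1$.

Let $\mathcal A=\{0,1\}$ and $r(s,a)=a$, and identify a policy with its probabilities of response 1. Define $\pi_0$ by

$$\operatorname{logit}\pi_0(1\mid s)=\operatorname{logit}\bar x(s)-\frac{\bar Q(s)}{\beta P(s)}.$$

The gradient of the concave function $J_{\bar Q}$ vanishes at $\bar x$, so $\bar x$ maximizes it over all policies. When $\Pi$ contains all policies, it follows that $\Gamma\ge\mathbb EJ_Q(x)-J_{\bar Q}(\bar x)$. By $(*)$, this equals the sum in (2).

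We record a stronger form for later use. Applying (6) with $x$ in place of $\pi_Q$ gives the same bound on the risk whenever $\Pi$ contains the possible values of $x$. This holds even if the learner may output policies outside $\Pi$.

*Part (i).* Take $Q_1\ne Q_2$ in $\mathcal U$ with equal probability, paired with $x=\frac12+\epsilon(Q_1-Q_2)$ and $x=\frac12-\epsilon(Q_1-Q_2)$ respectively. The covariance term is $\frac\epsilon2\|Q_1-Q_2\|_2^2$, and the penalty is $O(\epsilon^2)$. Take $\epsilon$ small.

*Part (ii).* The covariance term is $\mathbb E\sum_s(Q(s)-\bar Q(s))x(s)$. Its maximum over $x$ is $\mathbb E\,\mathrm{TV}(Q,\bar Q)$, attained at $x=\mathbf 1\{Q>\bar Q\}$. The quantity $\mathbb E\,\mathrm{kl}(x(s)\|\bar x(s))$ is a mutual information with a binary variable, so it lies in $[0,\log2]$.

*Part (iii).* Apply (3), proved independently in Appendix D.1, to the pair $(\bar x,x)$ and average over $(Q,x)$. The term containing $w$ has mean zero, which gives $\mathrm{Cap}_0\le\tau(\delta)$.

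For the lower bound we may assume $\tau(\delta)>1/N$. Then $p'=\lceil Np_\lambda\rceil/N$ lies in $[p_\lambda,q_\lambda)$. Choose a uniformly random set of $Np'$ contexts. Let $Q$ spread mass $q_\lambda$ uniformly on this set and the remaining mass uniformly on its complement. Then $D_{\rm KL}(Q\|P)=\mathrm{kl}(q_\lambda\|p')\le\delta$ and $\bar Q=P$. Finally, $\mathrm{TV}(Q,P)=q_\lambda-p'\ge\tau(\delta)-1/N$. ∎

### C.3 Proof of Theorem 2

Take $\mu$ from (7), and put $F(Q)=\mathbb E_\mu J_Q(\pi)-J_Q(\pi_P)$. This function is affine and $2$-Lipschitz in TV. Optimality of $\pi_P$ gives $F(P)\le0$. By (7), every $Q\in\mathcal U_\delta$ satisfies

$$F(Q)\ge-\Gamma,\qquad J_Q^*-J_Q(\pi_P)\le\Gamma+F(Q).$$

Fix $Q\in\mathcal U_\delta$. We truncate it and then reflect it through $P$. Put

$$m=\mathbb E_P(q-t)_+,\qquad\tilde q=\min\{q,t\}+m,\qquad q'=1-\frac{\tilde q-1}t.$$

Since $m\le1$, both $\tilde q$ and $q'$ are densities with respect to $P$. Call the corresponding distributions $\tilde Q$ and $Q'$. Convexity gives $f(q)\ge(q-t)_+\log t$, so

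$$\mathrm{TV}(Q,\tilde Q)\le m\le\delta/\log t.$$

Since $f''\ge1/t$ on $(0,t]$ and $f$ increases on $[1,\infty)$, we have $(\min\{q,t\}-1)^2\le2tf(q)$. Bounding KL by the $\chi^2$ divergence,

$$D_{\rm KL}(Q'\|P)\le\frac{\mathrm{Var}_P(\min\{q,t\})}{t^2}\le\frac{2\delta}t\le\delta.$$

Thus $Q'\in\mathcal U_\delta$. Because $\tilde Q+tQ'=(1+t)P$,

$$F(\tilde Q)=(1+t)F(P)-tF(Q')\le t\Gamma.$$

Hence $F(Q)\le t\Gamma+2\delta/\log t$, and Lemma 1 gives the stated bound.

Taking $t=2$ and using Lemma 2 gives the comparison with any learner. If arbitrarily small risk is attainable, then $\Gamma=0$, and letting $t\to\infty$ gives $\mathrm{Risk}(\pi_P)=0$. By Lemma 1, $\pi_P$ is then optimal for every baseline. The converse holds because $\pi_P$ depends only on reward differences. ∎

### C.4 Proof of Theorem 3

As $t$ increases from $0$ to $\infty$, the divergence from $P$ of the distribution proportional to $e^{tg}P$ increases continuously from $0$ to $-\log P(g=\max g)$. The same holds for $-g$. So there are $t_\pm>0$ such that $Q_\pm\propto e^{\pm t_\pm g}P$ have divergence exactly $\delta$. For $Q\in\mathcal U_\delta$,

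$$t_+(\mathbb E_{Q_+}g-\mathbb E_Qg)=\delta-D_{\rm KL}(Q\|P)+D_{\rm KL}(Q\|Q_+)\ge2\,\mathrm{TV}(Q,Q_+)^2.$$

In particular, $Q_+$ is the unique maximizer in the statement, and likewise $Q_-$ is the unique minimizer.

Since $|r|\le1$, we have $|J_Q(\pi)-J_{Q_+}(\pi)|\le2\,\mathrm{TV}(Q,Q_+)$. Minimizing $2(t/t_+)v^2-2v$ over $v$ shows that, for every $\pi$ and $t>0$,

$$-\frac{t_+}{2t}\le\mathcal V(\pi;r-tg)+t\,\mathbb E_{Q_+}g-J_{Q_+}(\pi)\le0.$$

Thus $\mathrm{Regret}(\pi;r-tg)\ge J^*_{Q_+}-J_{Q_+}(\pi)-t_+/(2t)$. The symmetric statement holds for $r+tg$ and $Q_-$. The law of $\hat\pi$ does not depend on $t$, so the first inequality follows.

For the second inequality, put $\alpha=t_-/(t_++t_-)$. The two tilts cancel in the geometric mean, so $Q_+^\alpha Q_-^{1-\alpha}=\zeta P$ for a constant $\zeta$. By the arithmetic–geometric mean inequality, $\bar Q=\alpha Q_++(1-\alpha)Q_-\ge\zeta P$. Hence $\mathrm{TV}(\bar Q,P)\le1-\zeta$.

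The function $h(y)=1-\sum_sQ_+(s)^yQ_-(s)^{1-y}$ is concave and nonnegative on $[0,1]$. Therefore

$$1-\zeta=h(\alpha)\le2h(1/2)=\big\|\sqrt{Q_+}-\sqrt{Q_-}\big\|_2^2\le4\delta.$$

The last step uses $\|\sqrt Q-\sqrt P\|_2^2\le D_{\rm KL}(Q\|P)$ and the triangle inequality. It follows that

$$\max_\pm\mathbb E\big[J^*_{Q_\pm}-J_{Q_\pm}(\hat\pi)\big]\ge\mathbb E\big[J_{\bar Q}(\pi_P)-J_{\bar Q}(\hat\pi)\big]\ge\mathbb E\big[J_P^*-J_P(\hat\pi)\big]-8\delta.$$

Under the final hypotheses, $J_Q$ has the unique maximizer proportional to $\pi_0(a\mid s)e^{q(s)r(s,a)/\beta}$. These maximizers differ for $Q_+$ and $Q_-$. The sum of the two regrets is then continuous and positive on the compact set of policies, so it is bounded away from zero. ∎

## D DEFERRED PROOFS ON THE ALGORITHMS

### D.1 Proof of Lemma 3

Put $\kappa=e^{1/\lambda}-1$. Since $1<\lambda\kappa<e^{1/\lambda}$, we have $0<p_\lambda<\min\{1,\lambda\}$. This gives $w\le e$.

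The Gibbs variational formula gives $\max_q\{q-\lambda\,\mathrm{kl}(q\|p)\}=\lambda\log(1+\kappa p)$, attained at $\operatorname{logit}q=\operatorname{logit}p+1/\lambda$. Differentiating in $p$,

$$c_\lambda:=\max_{p\in[0,1]}\{\lambda\log(1+\kappa p)-p\}=\lambda\log(\lambda\kappa)-p_\lambda,$$

with the maximum attained at $p_\lambda$. Thus $q-p\le c_\lambda+\lambda\,\mathrm{kl}(q\|p)$ for all $p,q\in[0,1]$, with equality at $(p_\lambda,q_\lambda)$.

This pair tends to $(0,1)$ as $\lambda\to0$ and to $(\frac12,\frac12)$ as $\lambda\to\infty$. By continuity, some $\lambda$ gives divergence $\delta$. For that choice, $\tau(\delta)=q_\lambda-p_\lambda=c_\lambda+\lambda\delta$.

For $x,x'\in[0,1]$, convexity and the definition of $c_\lambda$ give

$$e^{x'/\lambda}\le1+\kappa x+\kappa(x'-x)\le e^{(x+c_\lambda)/\lambda}+\kappa(x'-x).$$

Also, $\lambda\kappa e^{-(x+c_\lambda)/\lambda}=w(x)$. Combining these facts with (5),

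$$q\cdot(x'-x-c_\lambda)\le\lambda f(q)+\lambda\big(e^{(x'-x-c_\lambda)/\lambda}-1\big)\le\lambda f(q)+w(x)(x'-x).$$

Taking $q=Q/P$ and integrating under $P$ proves (3). ∎

### D.2 Proof of Theorem 4

*Termination.* Let $F(\mu)$ be the empirical version of $-\lambda\mathbb E_Pw(\hat x_\mu)-\beta K(\mu)$. Along the segment from $\mu$ to the point mass at $\pi$, its initial derivative is $G^n(\mu,\pi)$ and its second derivative is at least $-e/\lambda$. Each update therefore increases $F$ by at least $\gamma\eta-e\gamma^2/(2\lambda)\ge\gamma\eta/2$. The total increase is at most $e$, because $-\lambda w$ is $e$-Lipschitz on $[0,1]$ and the initial penalty is zero. This gives the iteration bound.

*Regret decomposition.* Write $\hat r=\langle\hat\phi,\psi\rangle$ and $\varepsilon_r=\max_{s,a,a'}|\langle\hat\phi-\phi^*,\Delta\psi\rangle|$. Convexity gives $K(\hat\pi)\le K(\mu)$. By (3), every $Q\in\mathcal U_\delta$ and $\pi\in\Pi$ satisfy

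$$J_Q(\pi)-J_Q(\hat\pi)\le\varepsilon_r+\mathbb E_Q[\hat x_\pi-\hat x_\mu]-\beta\big(K(\pi)-K(\mu)\big)\le\varepsilon_r+\tau(\delta)+G(\mu,\pi).$$

By Lemma 1 and the stopping rule, the regret under every baseline is at most $\tau(\delta)+\eta+\varepsilon_r+\sup_{\mu,\pi}(G-G^n)$.

*Reward error.* We use the strong convexity argument of Zhu et al. (2023). Let $\ell$ be the average negative log-likelihood, $\Sigma_n$ the empirical version of $\Sigma$, and $v=\hat\phi-\phi^*$. Since $\sigma'\ge1/6$ on $[-1,1]$ and $\ell(\hat\phi)\le\ell(\phi^*)$,

$$\tfrac1{12}\|v\|^2_{\Sigma_n}\le\|\nabla\ell(\phi^*)\|_{\Sigma^+}\|v\|_\Sigma.$$

The gradient averages independent centered terms, so $\mathbb E\|\nabla\ell(\phi^*)\|^2_{\Sigma^+}\le d/(4n)$.

The whitened rank-one summands of $n\Sigma_n$ have norm at most $C$. The matrix Chernoff bound (Tropp, 2012) therefore gives $\Sigma_n\succeq\Sigma/2$ except with probability $de^{-n/(8C)}$. When this holds, $\varepsilon_r\le24\sqrt C\|\nabla\ell(\phi^*)\|_{\Sigma^+}$. In all cases $\varepsilon_r\le2$. Hence

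$$\mathbb E\varepsilon_r\le12\sqrt{Cd/n}+2\min\{1,de^{-n/(8C)}\}\lesssim\sqrt{Cd/n}.$$

*Context sampling.* Condition on $\hat r$. Consider a class of functions bounded by $F_0$ and $L_0$-Lipschitz in $\theta$. It has sup-norm covering numbers at most $(1+2BL_0/\epsilon)^d$. By Dudley's bound, its Rademacher complexity is $\lesssim F_0\sqrt{d\log(2+BL_0/F_0)/n}$.

The TV distance between two policies at a context is at most their largest absolute log-ratio. So $\hat x_{\pi_\theta}$ is bounded by $1$ and is $L$-Lipschitz. The per-context KL penalty is bounded by $2LB$ and is $(4LB+1)L$-Lipschitz.

Passing to mixtures does not change Rademacher complexity. The map $(x,x')\mapsto w(x)(x'-x)$ has Lipschitz constant $\lesssim1+1/\lambda$ on $[0,1]^2$. By vector contraction (Maurer, 2016), the composed class has complexity at most $\sqrt2$ times this constant times the sum of the two coordinate complexities. Symmetrization now bounds $\mathbb E\sup(G-G^n)$ by the last term of the theorem.

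*Optimality.* Use the stronger form of the lower bound in Appendix C.2, with $P$ uniform on $N$ contexts. By continuity, we may take $x$ with values in $(0,1)$. With one-hot features and $B$ large, the softmax class contains $\pi_0$ and these finitely many policies, and Assumption 2 holds. Parts (ii) and (iii) of Theorem 1 give lower bounds arbitrarily close to $\tau(\delta)-1/N-\beta\log2$, for every $n$. Let $N\to\infty$ and $\beta\to0$. ∎

### D.3 Proofs of Theorem 5 and Corollary 1

*Ordinary RLHF.* Fix $Q\in\mathcal U_\delta$ and $\pi\in\Pi$, and put $Z=X_\pi-X_{\pi_P}$. For any compact $\Pi$ and any $\beta\ge0$,

$$J_Q(\pi)-J_Q(\pi_P)=\mathbb E_P[(q-1)Z]+J_P(\pi)-J_P(\pi_P)\le2\tau(\delta)\le\sqrt{2\delta}. \tag{8}$$

Now let $\Pi$ be convex and $\beta\in(0,1]$. Then $\pi_P$ is the information projection of the Gibbs policy onto $\Pi$. The Pythagorean inequality (Csiszár, 1975) and Pinsker's inequality give

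$$J_P(\pi_P)-J_P(\pi)\ge\beta\,\mathbb E_PD_{\rm KL}(\pi\|\pi_P)\ge2\beta\,\mathbb E_PZ^2.$$

Since $|\beta Z|\le1$, (5) gives $(q-1)\beta Z\le f(q)+\beta^2Z^2$. So the left side of (8) is also at most $\delta/\beta$. By Lemma 1, ordinary RLHF has regret at most $\min\{\sqrt{2\delta},\delta/\beta\}$. This proves the upper bound when $M<9k$.

*Estimating the baseline.* Suppose $m=\lfloor M/9\rfloor\ge k$, and put $\tilde g=g-\mathbb E_Pg$. The theorem of Kiefer & Wolfowitz (1960) gives a distribution $\nu$ on $\mathcal S$ with the following property. For $V=\mathbb E_\nu\tilde g\tilde g^\top$, every $\tilde g(s)$ lies in the range of $V$ and satisfies $\tilde g(s)^\top V^+\tilde g(s)\le k$.

We estimate logits by a form of inverse binomial sampling (van Opheusden et al., 2020). Repeat a comparison with success probability $p$ until the label first changes. Let $Y\in\{0,1\}$ be the first label and $R$ the length of the initial run. The identity $\sum_{j\ge1}(1+\dots+1/j)\,p^j(1-p)=-\log(1-p)$ gives

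$$\mathbb E\Big[(2Y-1)\sum_{j=1}^R\frac1j\Big]=\operatorname{logit}p.$$

Here $|\operatorname{logit}p|\le2$. So $R$ has a uniformly geometric tail, and the expected number of labels is at most $1+e^2+e^{-2}<9$.

Fix a response $a$. For $i\le m$, draw $s_i\sim\nu$ and $s_i'\sim P$ independently. Apply the estimator to $(s_i,a)$ and $(s_i',a)$, subtract $r_0(s_i,a)-r_0(s_i',a)$, and call the result $Z_i$. Then $\mathbb E[Z_i\mid s_i]=\langle u,\tilde g(s_i)\rangle$. Since $|Z_i|\le3+\log R$, we also have $\mathbb E[Z_i^2e^{|Z_i|}\mid s_i]\le c_0$ for a universal $c_0$. Define

$$\kappa_i(s)=\tilde g(s)^\top V^+\tilde g(s_i),\qquad\hat b(s)=\frac1m\sum_i\kappa_i(s)Z_i,\qquad\xi=\hat b-\langle u,\tilde g\rangle.$$

For each $s$ we have $\mathbb E\xi(s)=0$, $|\kappa_i(s)|\le k$ and $\mathbb E\kappa_i(s)^2\le k$. Applying $e^y\le1+y+y^2e^{|y|}$ to each summand gives

$$\mathbb Ee^{\pm t\xi(s)}\le\exp(c_0t^2k/m)\qquad(0<t\le m/k).$$

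Take $t=\sqrt{\delta m/k}\le m/k$. The variational inequality $t\,\mathbb E_Q\xi\le D_{\rm KL}(Q\|P)+\log\mathbb E_Pe^{t\xi}$ and Jensen's inequality yield

$$\mathbb E\max_{Q\in\mathcal U_\delta}\mathbb E_Q[\pm\xi]\le(1+c_0)\sqrt{\delta k/m}.$$

Output a maximizer of $\mathcal V(\cdot\,;r_0+\hat b)$. This reward differs from $r$ by $\xi$ plus a constant. The regret is therefore at most $\max_Q\mathbb E_Q\xi+\max_Q\mathbb E_Q[-\xi]$, whose expectation is $\lesssim\sqrt{\delta k/M}$. Using whichever of the two learners has the smaller guarantee proves the upper bound.

*Lower bound.* Let $P$ be uniform on the $2k$ contexts $(i,\pm)$, and let $g(i,\pm)=\pm e_i$. Take $\mathcal A=\{0,1\}$, $r_0(s,a)=a-\frac12$ and $\pi_0(1\mid s)=\sigma(-1/\beta)$. Let $\Pi$ contain all policies. Put

$$\epsilon=\tfrac1{16}\min\big\{1,\sqrt\delta/\beta,\sqrt{k/M}\big\},\qquad r_v=r_0-\epsilon\langle v,g\rangle\quad(v\in\{\pm1\}^k).$$

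Write a policy as $\pi(1\mid s)=\frac12+y(s)$. Up to a constant independent of the policy,

$$\mathcal V(\pi;r_v)=\min_{Q\in\mathcal U_\delta}\mathbb E_P\big[(q-1)(y-\epsilon\langle v,g\rangle)\big]-\beta\,\mathbb E_P\,\mathrm{kl}\big(\tfrac12+y\,\|\,\tfrac12\big).$$

For the comparator $y=\epsilon\langle v,g\rangle$, this expression is at least $-4\beta\epsilon^2$.

For an arbitrary policy, put $z_i=(y(i,+)-y(i,-))/2$ and $q(i,\pm)=1\mp\sqrt\delta\,\mathrm{sign}(z_i-\epsilon v_i)$. This is a density with $\chi^2$ divergence at most $\delta$, so it is feasible. Consequently,

$$\mathrm{Regret}(\pi;r_v)\ge\frac{\sqrt\delta}k\sum_i|z_i-\epsilon v_i|-4\beta\epsilon^2. \tag{9}$$

We finish with Assouad's argument. Let $\mathbb P_v$ be the law of the learner's transcript, and let $v^i$ be $v$ with coordinate $i$ flipped. Within-context differences do not depend on $v$. A cross-context comparison involves at most two coordinates. Flipping one of them changes its logit by at most $4\epsilon$, which contributes at most $2\epsilon^2$ in KL divergence. The chain rule gives

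$$\sum_iD_{\rm KL}(\mathbb P_v\|\mathbb P_{v^i})\le4\epsilon^2M.$$

By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})$ over $v$ and $i$ is at most $\sqrt{2\epsilon^2M/k}\le\frac12$. Since $|z-\epsilon|+|z+\epsilon|\ge2\epsilon$, the average of $\mathbb E_v|z_i-\epsilon v_i|$ is at least $\epsilon/2$. By (9), some $v$ has expected regret at least

$$\frac{\sqrt\delta\,\epsilon}2-4\beta\epsilon^2\ge\frac{\sqrt\delta\,\epsilon}4=\frac1{64}\min\Big\{\sqrt\delta,\frac\delta\beta,\sqrt{\frac{\delta k}M}\Big\}.$$

For Corollary 1, take $k=1$, $M=0$ and one-hot hidden states. The two reward heads have Frobenius norm at most $2$. The centered heads of $\pi_0$ and of the two comparators have norm at most $1/\beta$. Inequality (9) requires only that $\Pi$ contain the comparators, so it applies to the frozen-backbone class with norm bound $2/\beta$. ∎
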